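# On the strong consistency of conditional quantile estimators beyond the order 1/n under smoothness in the covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel estimator of a conditional quantile cannot reach exceedance probabilities $\alpha_n$ below $1/n$, and the estimators that do so usually rest on an extreme-value model. We show that smoothness in the covariate can replace such a model, and we determine how far it goes. The covariate has a density bounded away from zero and infinity on a cube. The logarithm of the conditional survival function is smooth in the covariate, relative to its size and uniformly in the threshold. At any single covariate value, the response may have any continuous law that is unbounded above.

In the analytic case, strong consistency holds uniformly over the conditional quantiles exceeded on average by at least $\exp\{C(\ln\ln n)^2\}$ points of the whole sample. This allows $\alpha_n=n^{-a}$ with $a>1$ when the tail weight varies with the covariate. The threshold is sharp up to $C$, and an obstacle problem gives the optimal rate up to powers of $\ln n$. For Denjoy–Carleman classes satisfying a monotonicity condition, we characterize when $1/n$ can be passed by a power of $n$. For Hölder smoothness $s>1$, at interior points where the tail weight has a nonzero gradient, the exact range below $1/n$ is $\ln(1/(n\alpha_n))=o((\ln n)^{1-1/s})$. For $s\le1$, the order $1/n$ cannot be reached.

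## 1 Introduction

Let $q(\alpha|x)$ be the value that a response $Y$ exceeds with probability $\alpha$ when a covariate $X\in\mathbb R^d$ equals $x$. A basic question in extremal quantile regression is how fast $\alpha=\alpha_n$ may vanish if $q(\alpha_n|x)$ is to be estimated consistently from $n$ observations. For the kernel estimator, limit distributions are obtained in [6, 7]. Girard and Louhichi [16] study its strong consistency, measured by the ratio of the true exceedance probability of the estimate to $\alpha_n$. In their Pareto and exponential examples, the conditions imposed entail $n\alpha_n/(\ln n)^{d+1}\to\infty$.

Smaller orders are commonly reached by extrapolating in the response. This requires a model for the shape of the tail, typically a domain of attraction together with a second-order condition. Such a scheme has been combined with kernel smoothing [6, 7, 8], proportional tails [3] and random forests [17]; see [14] for a recent survey. Another type of tail regularity is proposed in [12].

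There is a second direction in which to extrapolate. A threshold that is never exceeded near $x$ may be exceeded often at covariate values where the tail is heavier. The Cox model [5], accelerated life tests [15] and asymptotic sampling [4] exploit this through a parametric covariate effect. We are not aware of a nonparametric theory of what can be gained in this way.

This paper provides one. We assume that $\ln\mathbb P(Y>y|X=x)$ is smooth in $x$, relative to its size and uniformly in $y$, and merely continuous in $y$. In the analytic case, the local number of exceedances is replaced by the solution of an obstacle problem (Theorem 1), and consistency extends almost to the maximum of the whole sample (Theorem 2). Theorem 3 identifies the Denjoy–Carleman classes in which a polynomial gain over $1/n$ survives. Theorem 4 treats finite smoothness. It shows that the range of [16] is optimal up to one logarithm for Lipschitz dependence, and that any higher smoothness crosses $1/n$ where the tail weight has a nonzero gradient. Each upper bound comes with a lower bound valid for all estimators.

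Several tools are borrowed. Estimation under multiscale constraints goes back to [9, 20], and its link with optimal recovery to [13]. The stability of analytic continuation under a constant noise level is studied in [11, 22]; here the noise level varies over many orders of magnitude and is set by the unknown function itself. We also use Bang's method for quasi-analytic functions [2, 19], Demailly's way of applying the Ohsawa–Takegoshi theorem [10, 21], and the randomization that yields lower bounds at a fixed distribution [1].

Section 2 states the results and Section 3 applies them to examples. Section 4 contains the proofs, except for three lemmas proved in the Appendix.

## 2 Main results

Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, where $\mathcal X=[0,1]^d$. Write $L=\ln n$ and, for $\alpha\in(0,1)$,
$$\bar F(y|x)=\mathbb P(Y>y|X=x),\qquad \Lambda(y|x)=-\ln\bar F(y|x),\qquad q(\alpha|x)=\inf\{y:\bar F(y|x)\le\alpha\}.$$
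Given a norm $\|\cdot\|$ on a space of real functions on $\mathcal X$ and a constant $B$, we assume throughout:

$(\mathscr A_1)$ $X$ has a density $g$ with $0<g_{\min}\le g\le g_{\max}<\infty$ on $\mathcal X$.

$(\mathscr A_2)$ For every $x$, the function $\bar F(\cdot|x)$ is continuous and positive.

$(\mathscr A_3)$ For every $y$, $\ \|\Lambda(y|\cdot)\|\le B\big(1+\min_{u\in\mathcal X}\Lambda(y|u)\big)$.

Three norms are considered.

* **Analytic case.** Let $\Omega\subset\mathbb C^d$ be a bounded convex open set that contains $\mathcal X$ and is invariant under conjugation. The functions extend holomorphically to $\Omega$, and $\|f\|=\sup_\Omega|f|$.
* **Denjoy–Carleman case.** Let $(m_j)_{j\ge1}$ be positive with $m_j/j$ nondecreasing, and let $M_0=1$, $M_j=m_1\cdots m_j$. Then $\|f\|=\sup|\partial_\tau^jf(u)|/M_j$, the supremum being over $j\ge0$, $u\in\mathcal X$ and unit vectors $\tau$.
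* **Hölder case.** For $s>0$, $\|f\|$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and of the $(s+1-\lceil s\rceil)$-Hölder constants of those of highest order.

For $s=1$, $(\mathscr A_3)$ gives the familiar bias $h\ln(1/\alpha)$ of a kernel estimator with bandwidth $h$. The assumption ties together the tails at different covariate values, but it does not restrict the tail at any one of them.

**The estimator.** Let $\mathscr D_n$ be the set of closed dyadic subcubes of $\mathcal X$ with volume at least $1/n$. Put
$$N_Q(y)=\sum_{i\le n}\mathbf 1_{X_i\in Q,\,Y_i>y},\qquad \mu_Q(f)=\sum_{i\le n}\mathbf 1_{X_i\in Q}\,e^{-f(X_i)}.$$
We retain the smooth functions that agree with the box-kernel estimators at all locations and bandwidths:
$$\mathscr F_n(y)=\Big\{f:\ \|f\|\le b_n,\ \ \big|\sqrt{N_Q(y)}-\sqrt{\mu_Q(f)}\big|<3\sqrt L\ \text{ for all }Q\in\mathscr D_n\Big\}.$$
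Here $b_n=2BL$ in the Hölder case. In the other two cases $b_n=L^2$, so that $B$ need not be known. Define
$$\hat\Lambda_n(y|x)=\sup_{f\in\mathscr F_n(y)}f(x),\qquad \hat q_n(\alpha|x)=\inf\{y:\hat\Lambda_n(y|x)\ge\ln(1/\alpha)\}\in[-\infty,\infty].\tag{1}$$
The data constraints are open for the sup norm on $\mathcal X$. The supremum can therefore be restricted to a fixed countable set of functions, and (1) is measurable. We make no claim about its computational cost. The error is measured on the probability scale, as in [16]:
$$R_n(\alpha|x)=\left|\ln\frac{\bar F(\hat q_n(\alpha|x)|x)}{\alpha}\right|.$$

**Lower bounds.** A *reference law* is a distribution $P_0$ that satisfies $(\mathscr A_1)$–$(\mathscr A_3)$ with a constant $B_0<B$ and has the following property: beyond some $y_0$, all the functions $\Lambda_0(\cdot|u)$ are absolutely continuous, with derivatives in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. The problem is invariant under continuous increasing transformations of $Y$, so this covers Pareto-type laws by taking logarithms.

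A *neighbour* of $P_0$ is a law satisfying $(\mathscr A_1)$–$(\mathscr A_3)$, with the same $g$, such that $|\Lambda-\Lambda_0|\le1$ and $\partial_y(\Lambda-\Lambda_0)\to0$ uniformly as $y\to\infty$.

Fix $x$ and $\alpha_n\to0$. We say that the accuracy $\varepsilon_n$ is *out of reach near $P_0$* if, for every sequence of estimators $\tilde q_n$, there is a neighbour of $P_0$, not depending on $n$, under which
$$\limsup_{n\to\infty}\ \mathbb P\left(\left|\ln\frac{\bar F(\tilde q_n|x)}{\alpha_n}\right|\ge\varepsilon_n\right)\ge\frac12 .$$
If this holds with a constant $\varepsilon_n=\varepsilon>0$, we say that *consistency is impossible near $P_0$*. On the Pareto scale, all neighbours of a Pareto law satisfy the von Mises condition with the same tail index function. Knowing that function would thus not remove the lower bounds.

Let $\nu_y(u)=n\bar F(y|u)$. In the analytic case, define the *effective number of exceedances* $E_n(\alpha|x)$ by
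$$\ln E_n(\alpha|x)=\inf\big\{v(x):\ v\ge0\text{ plurisuperharmonic on }\Omega,\ \ v\ge\ln\nu_{q(\alpha|x)}\text{ on }\mathcal X\big\}.\tag{2}$$
For $d=1$, this is a classical obstacle problem in the plane. One always has $\max(1,n\alpha)\le E_n(\alpha|x)\le n$.

**Theorem 1** *Consider the analytic case.*

*(i) For $n\ge n_0(d,\Omega,B,g_{\min})$, with probability at least $1-4n^{-2}$,*
$$R_n(\alpha|x)\le\frac{(\ln n)^{2d+4}}{\sqrt{E_n(\alpha|x)}}\quad\text{for all }(\alpha,x)\text{ such that }E_n(\alpha|x)>1 .$$
*In particular, this holds almost surely for all large $n$.*

*(ii) Let $P_0$ be a reference law, $x\in\mathcal X$ and $\alpha_n\to0$. Suppose that $E_n(\alpha_n|x)$, computed under $P_0$, exceeds $1$ infinitely often. Then the accuracy $(\ln n)^{-4d-2}/\sqrt{E_n(\alpha_n|x)}$ is out of reach near $P_0$.*

Passing from $P_0$ to a neighbour changes the obstacle in (2) by $O(1)$, and hence $E_n$ by a bounded factor. The two bounds therefore match up to powers of $\ln n$.

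The next result compares $E_n$ with the expected number of exceedances in the whole sample,
$$k_n(\alpha|x)=n\,\mathbb P\big(Y>q(\alpha|x)\big).$$

**Theorem 2** *Consider the analytic case.*

*(i) There are $c,C>0$, depending only on $d,\Omega,B$, such that, for large $n$ and whenever $k=k_n(\alpha|x)>1$,*
$$\ln E_n(\alpha|x)\ge\frac{c\,\ln k}{\ln(e\ln n/\ln k)},\tag{3}$$
*and*
$$\sup\big\{R_n(\alpha|x):\ \ln k_n(\alpha|x)\ge C(\ln\ln n)^2\big\}\to0\quad\text{almost surely.}$$

*(ii) Let $P_0$ be a reference law, and let $x$ satisfy $\liminf_{y\to\infty}\Lambda_0(y|x)/\min_u\Lambda_0(y|u)>1$. There is $c_1>0$ such that consistency is impossible near $P_0$ whenever $\alpha_n\to0$ and, under $P_0$, $\ln k_n(\alpha_n|x)\le c_1(\ln\ln n)^2$ infinitely often.*

In part (i), the exceedances may lie anywhere in $\mathcal X$. In the Denjoy–Carleman case, the distance over which they remain useful is governed by
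$$\Sigma=\liminf_{N\to\infty}S(N)\in[0,\infty],\qquad S(N)=\sum_{\ln N<j\le N}\frac1{m_j}.$$

**Theorem 3** *Consider the Denjoy–Carleman case.*

*(i) If $0<r<\Sigma/e$ and $\varepsilon>0$, then*
$$\sup\Big\{R_n(\alpha|x):\ \max_{|u-x|\le r}\nu_{q(\alpha|x)}(u)\ge n^\varepsilon\Big\}\to0\quad\text{almost surely.}$$

*(ii) Let $2ed\,\Sigma<r<\infty$ and $x\in\mathcal X$. If $\max_{|u-x|\le r}\nu_{q(\alpha_n|x)}(u)\to0$ under a reference law $P_0$, then consistency is impossible near $P_0$.*

One has $\Sigma=\infty$ for $m_j=j\ln(j+1)$. One has $\Sigma=0$ whenever $\sum1/m_j<\infty$, that is, for every class that is not quasi-analytic. Quasi-analyticity is not sufficient, however. The proof shows that $\Sigma>0$ forces $m_j=O(j^2)$, whereas keeping $m_j/j$ constant on long blocks produces sequences with $\sum1/m_j=\infty$ and $m_j/j^2$ unbounded.

With finite smoothness, the gain comes from nearby points. It is available when the tail weight varies to first order at $x$:
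$$\liminf_{y\to\infty}\frac{|\nabla_x\Lambda(y|x)|}{\Lambda(y|x)}>0.\tag{4}$$

**Theorem 4** *Consider the Hölder case, and let $x$ be interior to $\mathcal X$. In (i) and (ii), let $s>1$, $\alpha_n\le1/n$ and*
$$w_n=\ln\frac{\ln n}{n\alpha_n},\qquad r_n=\frac{w_n^s}{(\ln n)^{s-1}}.$$

*(i) If (4) holds and $r_n\to0$, then $\sup_{\alpha\ge\alpha_n}R_n(\alpha|x)=O(r_n)$ almost surely.*

*(ii) Near any reference law, the accuracy $c\min(r_n,1)$ is out of reach for some $c>0$, and consistency is impossible unless $r_n\to0$. If the reference law satisfies (4), the neighbours can be chosen to satisfy it too.*

*(iii) If $s\le1$ and $n\alpha_n=o((\ln n)^{d/s})$, consistency is impossible near any reference law.*

The condition $r_n\to0$ reads $\ln(1/(n\alpha_n))=o((\ln n)^{1-1/s})$. Neither this range nor the rate $r_n$ depends on the dimension.

## 3 Examples

We begin with
$$\bar F(y|x)=\bar G(y)^{\theta(x)},\qquad \|\theta\|<B\min_{\mathcal X}\theta,\tag{5}$$
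where $\bar G$ is any continuous positive survival function. It need not belong to a domain of attraction. Assumptions $(\mathscr A_2)$ and $(\mathscr A_3)$ hold, and (4) means that $\nabla\theta(x)\ne0$. The Pareto and exponential examples of [16] correspond to $\bar G(y)=1/y$ for $y\ge1$ and to $\bar G(y)=e^{-y}$ for $y\ge0$. The latter gives a reference law, denoted by $P_\theta$.

Let $a^*(x)=\theta(x)/\min_{\mathcal X}\theta$. In the analytic case, let $V_a(x)$ be the infimum in (2) for the obstacle $1-a\theta(\cdot)/\theta(x)$.

**Corollary 1** *Assume (5), and let $\alpha_n=n^{-a}$ with $a>0$.*

*(i) In the analytic case, if $a<a^*(x)$, then $V_a(x)>0$ and $R_n(\alpha_n|x)\le n^{-V_a(x)/2+o(1)}$ almost surely. This exponent cannot be improved near $P_\theta$. If $a\ge a^*(x)>1$, consistency is impossible near $P_\theta$.*

*(ii) In the Denjoy–Carleman case, suppose that $x$ is not a local minimizer of $\theta$. There exist $a>1$ and an estimator that is consistent under all neighbours of $P_\theta$ if and only if $\Sigma>0$.*

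For analytic $\theta$ and every $a<a^*(x)$, we obtain almost surely $\hat q_n/q\to1$ in the Pareto model and $\hat q_n-q\to0$ in the exponential model. For instance, if the extreme-value index $1/\theta$ is somewhere three times its value at $x$, all orders $n^{-a}$ with $a<3$ can be estimated at $x$. The estimator does not use the product form (5).

There is a gain at intermediate orders as well. If $a^*(x)>1$, then $V_a(x)\ge V_1(x)>1-a$ for $a$ slightly below $1$. The rate is then faster than $(n\alpha_n)^{-1/2}$, which is the rate of the empirical quantile of $n$ observations all drawn at $x$.

A different example is the generalized Pareto law $\Lambda(y|x)=\gamma(x)^{-1}\ln(1+y\gamma(x)/\sigma(x))$, $y\ge0$, with $\gamma$ and $\sigma$ positive and real analytic near $\mathcal X$. On a thin enough $\Omega$, the ratio $\gamma/\sigma$ is bounded with positive real part. Hence $|\Lambda(y|z)|\le C(1+\ln(1+y))$ there, and $(\mathscr A_3)$ holds. Laws whose right endpoint moves with $x$ are not covered.

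Finally, consistency does not require any knowledge of $\Omega$.

**Corollary 2** *Let $\hat q_n$ be the estimator (1) built with $m_j=j\ln(j+1)$. If the assumptions of the analytic case hold for some $\Omega$ and $B$, then for every $\varepsilon>0$,*
$$\sup\{R_n(\alpha|x):k_n(\alpha|x)\ge n^\varepsilon\}\to0\quad\text{almost surely.}$$

## 4 Proofs

The positive constants $c,C$ may change from line to line. They never depend on $n$, $y$ or $\alpha$, and in the upper bounds of Theorems 1–3 they do not depend on $x$. Inequalities are asserted for large $n$. In the analytic case, we put $\rho=\min(1,\operatorname{dist}(\mathcal X,\partial\Omega))$.

### 4.1 Proof of Theorem 1

In all upper bounds, the norm dominates the sup norm and a multiple of the Lipschitz constant. Call a threshold $y$ *visible* if $\max_{\mathcal X}\nu_y\ge1$. Every smaller threshold is then visible too. For visible $y$, $(\mathscr A_3)$ gives $\|\Lambda(y|\cdot)\|\le B(1+L)\le b_n\le L^2$, and so
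$$|\ln\nu_y(u)-\ln\nu_y(u')|\le CL|u-u'|.\tag{6}$$

**Lemma 1** *Consider any of the three cases, with $s>1$ in the Hölder case. For large $n$, the following holds on an event of probability at least $1-4n^{-2}$. For every visible $y$, $\Lambda(y|\cdot)\in\mathscr F_n(y)$. Moreover, for every $f\in\mathscr F_n(y)$ and $u\in\mathcal X$, the function $\Delta=f-\Lambda(y|\cdot)$ satisfies $\|\Delta\|\le2b_n$,*
$$\min_Q|\Delta|\le L^3\big(h^d\nu_y(u)\big)^{-1/2}\quad\text{for every dyadic cube }Q\ni u\text{ of side }h\le1/L,\tag{7}$$
*and*
$$|\Delta(u)|\le L^{d+3}\,\nu_y(u)^{-1/(d+2)}.\tag{8}$$

All upper bounds are proved on this event, which by the Borel–Cantelli lemma occurs almost surely for all large $n$. If $q=q(\alpha|x)$ is visible, then
$$|\Delta(x)|\le\eta\ \text{ for all }y\le q\text{ and }f\in\mathscr F_n(y)\quad\Longrightarrow\quad R_n(\alpha|x)\le\eta.\tag{9}$$
Indeed, $\hat\Lambda_n(q|x)\ge\Lambda(q|x)=\ln(1/\alpha)$, so $\hat q_n\le q$. Every $y\le q$ with $\hat\Lambda_n(y|x)\ge\ln(1/\alpha)$ satisfies $\Lambda(y|x)\ge\ln(1/\alpha)-\eta$. By continuity, so does $\hat q_n$.

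**Proof of (i).** Let $y$ be visible, $f\in\mathscr F_n(y)$ and $u\in\mathcal X$. We first sharpen (8). Take a dyadic cube $Q_1\ni u$ of side $h_1\in(1/(2L),1/L]$, and let $p$ be the Taylor polynomial of $\Delta$ at $u$ of total degree $D=\lceil L\rceil$. Cauchy's estimates on complex lines through $u$ give
$$\sup_{Q_1}|\Delta-p|\le4L^2\big(\sqrt d/(\rho L)\big)^{D+1}\le1/n .$$
Split $Q_1$ into dyadic cubes of side $h\in(L^{-4}/2,L^{-4}]$. By (6) and (7), each of them contains a point where $|p|\le CL^{2d+3}\nu_y(u)^{-1/2}+1/n$. By Markov's inequality for polynomials, the oscillation of $p$ on each of them is at most
$$2dD^2\,\frac h{h_1}\sup_{Q_1}|p|\le\frac12\sup_{Q_1}|p|.$$
Since $\nu_y(u)\le n$, it follows that
$$|\Delta(u)|\le\sup_{Q_1}|p|\le L^{2d+4}\nu_y(u)^{-1/2}.\tag{10}$$

Now suppose that $E_n(\alpha|x)>1$. Then $q=q(\alpha|x)$ is visible, since otherwise $v=0$ would be admissible in (2). For $y\le q$ and $\Delta\not\equiv0$, the function $v=2\ln(L^{2d+4}/|\Delta|)$ is plurisuperharmonic and nonnegative on $\Omega$. By (10), $v\ge\ln\nu_y\ge\ln\nu_q$ on $\mathcal X$. Hence $v(x)\ge\ln E_n(\alpha|x)$, that is, $|\Delta(x)|\le L^{2d+4}E_n(\alpha|x)^{-1/2}$. We conclude by (9).

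**Proof of (ii).** All our lower bounds use the following lemma. In their proofs, $q_n=q(\alpha_n|x)$ and $\nu=\nu_{q_n}$ are computed under $P_0$. Note that $q_n\asymp\ln(1/\alpha_n)$ and that $\Lambda_0(q_n|u)\asymp q_n$ uniformly in $u$.

**Lemma 2** *Let $P_0$ be a reference law, $x\in\mathcal X$, $\alpha_n\to0$ and $c_0=(B-B_0)\lambda_-/4$. Suppose that, along an infinite set of integers $n$, there are real functions $\delta_n$ on $\mathcal X$ such that*
$$\|\delta_n\|\le c_0q_n,\qquad\sup_{\mathcal X}|\delta_n|\le1,\qquad\delta_n(x)\ge2\varepsilon_n>0,\qquad I_n:=\int_{\mathcal X}\delta_n^2\,\nu\to0 .$$
*Then the accuracy $\varepsilon_n$ is out of reach near $P_0$.*

We also need two classical facts. For a real segment $I=[t,t+h]$, the Green function of $\mathbb C\setminus I$ with pole at infinity is
$$G_I(\zeta)=\operatorname{arccosh}\frac{|\zeta-t|+|\zeta-t-h|}{h}\le2\sqrt{\operatorname{dist}(\zeta,I)/h}.$$
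Let $v\ge0$ be superharmonic, or identically $+\infty$, near the filled ellipse $\{G_I\le\beta\}$, and let $v\ge A\ge0$ on $I$. The minimum principle gives
$$v\ge A(1-G_I/\beta)\quad\text{on }\{G_I\le\beta\}.\tag{11}$$

The second fact is the Ohsawa–Takegoshi theorem [21], in the case of extension from a point. If $U\subset\mathbb C^d$ is bounded, open and convex, $v$ is plurisuperharmonic on $U$, and $v(x)<\infty$, then there is a holomorphic function $H$ on $U$ such that
$$H(x)=e^{-v(x)/2},\qquad\int_U|H|^2e^{v}\le C(d,\operatorname{diam}U).\tag{12}$$

Let $n$ be such that $E_n=E_n(\alpha_n|x)>1$, so that (6) holds for $\nu$. Choose $v$ admissible in (2) with $v(x)\le\ln E_n+1$. We claim that
$$v(z)\ge\ln\nu(u)-C\qquad\text{for }u\in\mathcal X,\ z\in\mathbb C^d,\ |z-u|\le L^{-3}.\tag{13}$$
Take a cube $J_1\times\dots\times J_d\subset\mathcal X$ of side $1/L$ containing $u$. By (6), $v\ge A:=(\ln\nu(u)-C)_+$ on this cube, and $A\le L$. The product of the ellipses $\{G_{J_i}\le1\}$ lies in $\Omega$. Applying (11) to one variable at a time yields
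$$v(z)\ge A\prod_{i=1}^d\big(1-G_{J_i}(z_i)\big)\ge A(1-2d/L)\ge A-2d,$$
which proves (13).

Put $\eta=L^{-4}$ and $\tilde v(z)=v(x+(1-\eta)(z-x))$. This function is defined on $U=x+(\Omega-x)/(1-\eta)$. By convexity, $U$ contains the ball of radius $\eta\rho$ around each point of $\Omega$. Let $H$ be given by (12) for $\tilde v$. We apply the mean value inequality to $|H|^2$ on these balls, using $\tilde v\ge0$ and then (13):
$$|H|^2\le CL^{8d}\ \text{ on }\Omega,\qquad |H|^2\le CL^{8d}/\nu\ \text{ on }\mathcal X.$$
Set $\delta_n(z)=\frac12L^{-4d-1}\big(H(z)+\overline{H(\bar z)}\big)$. This function is holomorphic on $\Omega$ and real on $\mathcal X$. It satisfies
$$\|\delta_n\|\le C/L,\qquad I_n\le C/L^2,\qquad\delta_n(x)\ge L^{-4d-1}(eE_n)^{-1/2}.$$
Lemma 2 completes the proof. ■

### 4.2 Proof of Theorem 2

**Proof of (i).** Let $q=q(\alpha|x)$, and let $u^*$ maximize $\nu_q$, so that $\nu_q(u^*)\ge k>1$. Let $v$ be admissible in (2). By (6), $v\ge\frac12\ln k$ at all points of $\mathcal X$ within distance $h_0=c\ln k/L$ of $u^*$. We take $c\le\rho/4$, so that $h_0\le\rho/4$.

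If $\ell=|x-u^*|\le h_0$, then (3) follows. Otherwise, let $\tau=(x-u^*)/\ell$ and $\phi(\zeta)=v(u^*+\zeta\tau)$. For $t\in[0,\ell]$, $0<h\le\rho/4$ and $A\ge0$,
$$\phi\ge A\text{ on }[t,t+h]\quad\Longrightarrow\quad\phi\ge\frac{A\ln2}{\ln(2\rho/h)}\text{ on }[t,t+\rho/4].\tag{14}$$
To see this, apply (11) with $I=[t,t+h]$ and $\beta=G_I(t+\rho/2)\le\ln(2\rho/h)$. The ellipse lies in the disc $|\zeta-t|\le\rho/2$, near which $\phi$ is defined. Moreover $\beta-G_I(t+\rho/4)\ge\ln2$, because $\frac{d}{d\xi}G_I(t+\xi)=(\xi(\xi-h))^{-1/2}\ge1/\xi$ for $\xi>h$.

Use (14) once with $t=0$ and $h=h_0$. Then use it with $h=\rho/8$ and $t=\rho/8,2\rho/8,\dots$ until $\ell$ is covered. There are at most $8\sqrt d/\rho$ such further steps, and each loses a factor $4$. Thus
$$v(x)=\phi(\ell)\ge\frac{c\ln k}{\ln(2\rho/h_0)},$$
which gives (3).

If $\ln k\ge C(\ln L)^2$, the denominator in (3) is at most $2\ln L$. For $C$ large enough we obtain $E_n\ge L^{4d+10}$, and Theorem 1 gives $R_n\le1/L$.

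**Proof of (ii).** We work along the integers $n$ for which $\ln k_n\le c_1(\ln L)^2$, with $c_1\le1$ to be chosen. Let $m=\min_{\mathcal X}\Lambda_0(q_n|\cdot)$ and $D=\Lambda_0(q_n|\cdot)-m$. Then $D\ge0$ on $\mathcal X$ and $\|D\|\le Cq_n$. The assumption on $x$ gives $D(x)\ge cq_n$.

Since $D\le C$ within distance $1/q_n$ of a minimizer,
$$k_n\ge c\,ne^{-m}q_n^{-d}.\tag{15}$$
As $m\le Cq_n$, this implies $q_n\ge cL$.

The function $b=\sin\big(\pi D/(2D(x))\big)$ is bounded on $\Omega$ by a constant $C_2\ge2$. On $\mathcal X$ it satisfies $|b|\le\min(1,CD/q_n)$. Take
$$\delta_n=b^N,\qquad N=\lfloor\ln q_n/(2\ln C_2)\rfloor .$$
Then $\|\delta_n\|\le\sqrt{q_n}$, and $|\delta_n|\le1=\delta_n(x)$ on $\mathcal X$. By (15),
$$I_n\le ne^{-m}\sup_{t\ge0}(Ct/q_n)^{2N}e^{-t}\le Ck_nq_n^d(CN/q_n)^{2N}\le k_ne^{-c(\ln q_n)^2}.$$
This tends to zero if $c_1$ is small enough, and Lemma 2 applies with $\varepsilon_n=1/2$. ■

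### 4.3 Proof of Theorem 3

The upper bound relies on the following form of Bang's argument.

**Lemma 3** *Let $0\le K<N$ be integers and let $0<h\le\min(\ell,1/(em_N))$. Let $\varphi\in C^\infty[0,\ell]$ be real, with $|\varphi^{(j)}|\le M_j$ for all $j\ge0$. If*
$$|\varphi|\le\Big(\frac{hm_1}{2e}\Big)^N\ \text{ on }[0,h]\qquad\text{and}\qquad e\ell\le\sum_{K<j<N}\frac1{m_j},$$
*then $|\varphi(\ell)|\le e^{-K}$.*

**Proof of (i).** Since $m_j/j$ is nondecreasing, $S(\lceil e^j\rceil)\le j(j+1)/m_j$. Thus $\Sigma>0$ implies $m_j\le Cj^2$.

Take $N=\lfloor\sqrt L\rfloor$ and $K=\lceil3\ln L\rceil\le7\ln N$. The difference $S(N)-\sum_{K<j<N}1/m_j$ is bounded, and it tends to zero if $m_j/j\to\infty$. If instead $m_j/j$ is bounded, then $\Sigma=\infty$. In both cases, $\sum_{K<j<N}1/m_j\ge er$ for large $n$.

Let $u\in\mathcal X$ satisfy $\ell=|x-u|\le r$ and $\nu_{q(\alpha|x)}(u)\ge n^\varepsilon$. Let $y\le q(\alpha|x)$ and $f\in\mathscr F_n(y)$. By (6) and (8), $|\Delta|\le n^{-\varepsilon/(d+3)}$ within distance $1/L$ of $u$. This bounds $|\Delta(x)|$ when $\ell\le1/L$.

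When $\ell>1/L$, apply Lemma 3 to
$$\varphi(t)=\frac{\Delta(u+t(x-u)/\ell)}{2L^2},\qquad h=\min\Big(\frac1L,\frac1{em_N}\Big)\ge\frac cL .$$
Its hypotheses hold because $(hm_1/2e)^N\ge e^{-C\sqrt L\ln L}\ge n^{-\varepsilon/(d+3)}$. Hence $|\Delta(x)|\le2L^2e^{-K}\le2/L$, and we conclude by (9).

**Proof of (ii).** We truncate in frequency the classical construction of bump functions by repeated convolution [18, Section 1.3]. Since $\Sigma<\infty$, we have $m_j/j\to\infty$. Fix $\eta>0$ and an infinite set of integers $N$ such that
$$4\eta+2e\sqrt d\,S(N)<r/\sqrt d .$$
For such $N$, put $n=\lfloor e^N\rfloor$, $K=\lfloor\ln N\rfloor$, $W=m_N/\sqrt d$, and
$$a_0=\eta,\qquad a_j=\eta/K\ \ (1\le j\le K),\qquad a_j=e\sqrt d/m_j\ \ (K<j\le N).$$
Then $2\sum_ja_j<r/\sqrt d$. Define
$$\Pi(\xi)=\prod_{j=0}^N\Big(\frac{\sin a_j\xi}{a_j\xi}\Big)^2,\qquad Z=\int_{-W}^W\Pi,\qquad\phi(t)=\frac1Z\int_{-W}^We^{it\xi}\,\Pi(\xi)\,d\xi,$$
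and $\delta_n(u)=\prod_{i=1}^d\phi(u_i-x_i)$. This function is real, and $|\delta_n|\le1=\delta_n(x)$. Since $\Pi(\xi)\ge1-\xi^2(\sum_ja_j)^2/3$, we have $Z\ge c$.

The Fourier transform of $\Pi$ vanishes for $|t|\ge2\sum_ja_j$. For $|\xi|>W$, each factor of $\Pi$ with $j>K$ is at most $e^{-2}$, and the factor $j=0$ is a fixed integrable function. Therefore $|\phi(t)|\le Ce^{-2(N-K)}$ for $|t|\ge r/\sqrt d$. It follows that
$$I_n\le\max_{|u-x|\le r}\nu(u)+Cne^{-4(N-K)}\to0 .$$

It remains to bound the norm. Let $A=\max_{0\le j\le K}(\sqrt dK/\eta)^j/M_j$ and $|\xi|\le W$. For $1\le i\le N$, the product of $\sqrt d|\xi|$ with the $i$-th factor of $\Pi$ is at most $\sqrt d/a_i$, and $\sqrt d/a_i\le m_i$ when $i>K$. For $i>N$, we have $\sqrt d|\xi|\le m_i$. Hence
$$(\sqrt d|\xi|)^j\,\Pi(\xi)\le AM_j\Big(\frac{\sin\eta\xi}{\eta\xi}\Big)^2\qquad(j\ge0).$$
Now $\delta_n(x+\cdot)$ is the characteristic function of a vector $\Xi$ whose coordinates are independent with density $Z^{-1}\Pi\mathbf 1_{[-W,W]}$. Thus
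$$|\partial_\tau^j\delta_n|\le\mathbb E|\Xi|^j\le d\,\mathbb E(\sqrt d|\Xi_1|)^j\le CAM_j .$$
For every $\epsilon>0$ we have $1/M_j\le C_\epsilon\epsilon^j/j!$, so $A=e^{o(K)}=N^{o(1)}$. On the other hand, $n\alpha_n=\nu(x)\to0$ gives $q_n\ge cN$. So $\|\delta_n\|=o(q_n)$, and Lemma 2 applies with $\varepsilon_n=1/2$. ■

### 4.4 Proof of Theorem 4

**Proof of (i).** Note that $w_n\ge\ln L$ and $w_n=o(L)$. Put $p=(d+2)(d+2+s)$. By (8),
$$\nu_y(u)\ge L^p\quad\Longrightarrow\quad|\Delta(u)|\le L^{1-s}.\tag{16}$$
Let $y\le q(\alpha_n|x)$. If $\nu_y(x)\ge L^p$, then $y$ is visible and (16) bounds $|\Delta(x)|$. Otherwise,
$$L-p\ln L\le\Lambda(y|x)\le L+w_n .$$
By (4) and $(\mathscr A_3)$, we then have $|\nabla\Lambda(y|x)|\ge\kappa L$ for a fixed $\kappa>0$, and $\|\Lambda(y|\cdot)\|\le CL$. Let $\tau$ be the unit vector opposite to this gradient. The gradient is Hölder continuous with constant $CL$, so there is a fixed $t_0>0$ such that
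$$\Lambda(y|x+t\tau)\le\Lambda(y|x)-\kappa Lt/2\qquad(0\le t\le t_0).$$

Choose $t=2(p+1)w_n/(\kappa L)$, which tends to zero. At the points $x+jt\tau$, $1\le j\le\lceil s\rceil$, we get $\nu_y\ge e^{pw_n}\ge L^p$. So $y$ is visible, and (16) applies at these points. The finite difference of order $\lceil s\rceil$ annihilates the Taylor polynomial of $\Delta$ of degree $\lceil s\rceil-1$, whence
$$\Big|\sum_{j=0}^{\lceil s\rceil}(-1)^j\binom{\lceil s\rceil}{j}\Delta(x+jt\tau)\Big|\le C\|\Delta\|t^s\le CLt^s .$$
Thus $|\Delta(x)|\le C(L^{1-s}+Lt^s)\le Cr_n$, and we conclude by (9).

**Proof of (ii).** Let $\psi$ be smooth and supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Put $T=\ln(1/\alpha_n)\ge L$ and
$$h=\min(c_2w_n/T,\,T^{-1/s}),\qquad\delta_n(u)=c_3Th^s\,\psi\big((u-x)/h\big).$$
For $c_3$ small, $\|\delta_n\|\le Cc_3T\le c_0q_n$ and $|\delta_n|\le1$. The function $\Lambda_0(q_n|\cdot)$ is $CT$-Lipschitz, so
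$$I_n\le Cn\alpha_nh^de^{Cc_2w_n}.$$
Since $n\alpha_n\le1$, we have $n\alpha_nh^d\le(n\alpha_n/L)^{1/s}=e^{-w_n/s}$. Hence $I_n\to0$ for $c_2$ small.

Next, $\delta_n(x)=c_3\min(c_2^sw_n^sT^{1-s},1)$. If $T\le2L$, this is at least $c\min(r_n,1)$. If $T>2L$, then $w_n\ge T/2$ and $\delta_n(x)=c_3$. Lemma 2 gives the first assertion. For the second, apply it along a subsequence on which $r_n$ stays away from zero.

In the neighbours built in the proof of Lemma 2, each function $\Lambda(y|\cdot)-\Lambda_0(y|\cdot)$ is a multiple of some $\delta_n$ and is bounded by $1$. Since $\nabla\delta_n(x)=0$, condition (4) is preserved.

**Proof of (iii).** Take the same $\delta_n$ with $h=T^{-1/s}$, where now $T\ge L/2$. Then $\delta_n(x)=c_3$. The oscillation of $\Lambda_0(q_n|\cdot)$ on the support of $\delta_n$ is at most $CTh^s=C$. Thus $I_n\le Cn\alpha_nT^{-d/s}\to0$, and Lemma 2 applies. ■

### 4.5 Proofs of corollaries

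**Proof of Corollary 1.** Under (5), $\nu_{q(\alpha_n|x)}(u)=n^{1-a\theta(u)/\theta(x)}$. Under a neighbour of $P_\theta$, the same holds up to a bounded factor.

In the analytic case, it follows that $E_n=n^{V_a(x)}$. If $a<a^*(x)$, then $k_n\ge n^\varepsilon$ for some $\varepsilon>0$, and (3) gives $V_a(x)>0$. Theorem 1 yields the rate and its optimality. If $a\ge a^*(x)>1$, then $k_n\le1$ and Theorem 2(ii) applies.

For (ii), suppose first that $\Sigma>0$. Choose $0<r<\Sigma/e$ and a point $u$ with $|u-x|\le r$ and $\theta(u)<\theta(x)$. Theorem 3(i) applies for $1<a<\theta(x)/\theta(u)$. If $\Sigma=0$ and $a>1$, choose $r>0$ such that $a\theta(u)>\theta(x)$ for $|u-x|\le r$, and use Theorem 3(ii). ■

**Proof of Corollary 2.** Cauchy's estimates give $|\partial_\tau^jf|\le j!\rho^{-j}\sup_\Omega|f|\le C_\Omega M_j\sup_\Omega|f|$ on $\mathcal X$. So $(\mathscr A_3)$ holds for the Denjoy–Carleman norm, with constant $C_\Omega B$. Since $\Sigma=\infty$ and $\max_{\mathcal X}\nu_{q(\alpha|x)}\ge k_n(\alpha|x)$, Theorem 3(i) with $r=\sqrt d$ gives the result. ■

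## Appendix: proof of auxiliary results

**Proof of Lemma 1.** Let $Z$ be a sum of independent Bernoulli variables, with mean $\mu$. Chernoff's bound and the inequality $a\ln(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$ give
$$\mathbb P\big(|\sqrt Z-\sqrt\mu|\ge2\sqrt L\big)\le2n^{-4}.\tag{17}$$
For $Q\in\mathscr D_n$, apply (17) first to the number $n_Q$ of design points in $Q$.

Next, condition on the design. The conditional mean $\mu_Q(\Lambda(y|\cdot))$ of $N_Q(y)$ decreases continuously from $n_Q$ to $0$. Apply (17) at thresholds where it equals $1,\dots,n_Q-1$. At $y=\pm\infty$, the count equals its mean. By monotonicity, between consecutive thresholds the deviation of the square roots increases by at most $1$.

There are at most $2n$ cubes, and at most $n$ events for each. So, with probability at least $1-4n^{-2}$, for all $Q\in\mathscr D_n$ and all $y$,
$$\big|\sqrt{n_Q}-\sqrt{n\mathbb P(X\in Q)}\big|<2\sqrt L,\qquad\big|\sqrt{N_Q(y)}-\sqrt{\mu_Q(\Lambda(y|\cdot))}\big|<3\sqrt L.\tag{18}$$
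For visible $y$, this gives $\Lambda(y|\cdot)\in\mathscr F_n(y)$, and $\|\Delta\|\le2b_n\le2L^2$.

We turn to (7). Let $C_1$ be a large constant. If $h^d\nu_y(u)<C_1L$, the right-hand side of (7) exceeds $2L^2$ and there is nothing to prove. Otherwise $nh^d\ge C_1L$, so $Q\in\mathscr D_n$, and (18) gives $n_Q\ge g_{\min}nh^d/4$. By (6),
$$\mu:=\mu_Q(\Lambda(y|\cdot))\ge ch^d\nu_y(u)\ge144L .$$
Both $f$ and $\Lambda(y|\cdot)$ lie in $\mathscr F_n(y)$, so $|\sqrt{\mu_Q(f)/\mu}-1|\le6\sqrt{L/\mu}\le1/2$. Therefore
$$|\ln(\mu_Q(f)/\mu)|\le24\sqrt{L/\mu}.$$
The ratio $\mu_Q(f)/\mu$ is a weighted average of values of $e^{-\Delta}$ on $Q$. By continuity, it equals $e^{-\Delta(u')}$ for some $u'\in Q$. This proves (7).

Inequality (8) is trivial if $\nu_y(u)<1$. Otherwise, choose a dyadic $h$ with $h\le L^{-1}\nu_y(u)^{-1/(d+2)}<2h$. Since $\Delta$ is $CL^2$-Lipschitz, (7) gives
$$|\Delta(u)|\le CL^2h+L^3(h^d\nu_y(u))^{-1/2}\le CL^{3+d/2}\nu_y(u)^{-1/(d+2)},$$
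and (8) follows. ■

**Proof of Lemma 2.** Choose $\ell_n\to\infty$ so slowly that $\ell_n=o(q_n)$ and $I_ne^{2\lambda_+\ell_n}\to0$. Let $\chi_n:\mathbb R\to[0,1]$ be $C^1$, equal to $1$ on $[q_n-\ell_n,q_n+\ell_n]$, zero outside $J_n=[q_n-2\ell_n,q_n+2\ell_n]$, and such that $|\chi_n'|\le2/\ell_n$.

Extract a sequence $n_1<n_2<\cdots$, with $n_1$ large, for which the intervals $J_{n_j}$ are disjoint. For $\omega\in\{0,1\}^{\mathbb N}$, put
$$\Lambda_\omega(y|u)=\Lambda_0(y|u)+\sum_j\omega_j\,\chi_{n_j}(y)\,\delta_{n_j}(u).$$
Let $n=n_j$ and $y\in J_n$. The derivative in $y$ changes by at most $2/\ell_n\le\lambda_-/2$, so $e^{-\Lambda_\omega}$ is a continuous survival function. With $m=\min_u\Lambda_0(y|u)\ge\lambda_-q_n/2$, we also have
$$\|\Lambda_\omega(y|\cdot)\|\le B_0(1+m)+c_0q_n\le Bm\le B\big(1+\min_u\Lambda_\omega(y|u)\big).$$
Hence $\Lambda_\omega$ and $g$ define a neighbour $P_\omega$ of $P_0$.

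Let $\omega$ and $\omega'$ differ only in that $\omega_j=0$ and $\omega_j'=1$. Their likelihood ratio equals $1$ for $y\notin J_n$. For $y\in J_n$, it equals
$$\Big(1+\frac{\chi_n'(y)\delta_n(u)}{\partial_y\Lambda_0(y|u)}\Big)e^{-\chi_n(y)\delta_n(u)}=1+O(|\delta_n(u)|).$$
The chi-square divergence therefore satisfies
$$n\chi^2(P_{\omega'},P_\omega)\le Cn\int_{\mathcal X}\delta_n^2(u)\,\bar F_0(q_n-2\ell_n|u)\,du\le Ce^{2\lambda_+\ell_n}I_n\to0 .$$
So the total variation distance between the laws of the two $n$-samples tends to zero, uniformly in the other coordinates of $\omega$.

No value $y$ can have an error smaller than $\delta_n(x)/2$ under both laws. Indeed, such a value would satisfy $|\Lambda_0(y|x)-\Lambda_0(q_n|x)|\le3/2$, hence $|y-q_n|\le\ell_n$. But there, $\Lambda_{\omega'}(y|x)-\Lambda_\omega(y|x)=\delta_n(x)$.

Let $\pi_j(\omega)$ be the probability under $P_\omega$ that $\tilde q_{n_j}$ has error at least $\varepsilon_{n_j}$. We have shown that $\pi_j(\omega)+\pi_j(\omega')\ge1-o(1)$, uniformly. Draw the coordinates of $\omega$ as independent fair bits. By Fatou's lemma applied to $1-\pi_j$,
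$$\mathbb E\limsup_j\pi_j(\omega)\ge\limsup_j\mathbb E\,\pi_j(\omega)\ge\frac12 .$$
Hence $\limsup_j\pi_j(\omega)\ge1/2$ for some $\omega$. ■

**Proof of Lemma 3.** Put $\epsilon=(hm_1/2e)^N$ and $\beta_j=\sup_{[0,h]}|\varphi^{(j)}|/(e^jM_j)$. For $j\ge N$, we have $\beta_j\le e^{-N}$.

For $1\le j<N$, the mean value theorem for the $j$-th finite difference with step $h/j$ provides a point of $[0,h]$ where $|\varphi^{(j)}|\le(2j/h)^j\epsilon$. Since $M_j\ge j!\,m_1^j$ and $j^j\le e^jj!$, it follows that
$$\beta_j\le\epsilon\Big(\frac2{hm_1}\Big)^j+ehm_{j+1}\beta_{j+1}\le\epsilon\Big(\frac2{hm_1}\Big)^j+\beta_{j+1}.$$
This also holds for $j=0$. Summing, we get $\beta_j\le\epsilon(2/(hm_1))^N+e^{-N}=2e^{-N}$ for all $j$. Thus the function
$$\beta(t)=\sup_{i\ge0}\frac{|\varphi^{(i)}(t)|}{e^iM_i}$$
satisfies $\beta(0)\le e^{-(N-1)}$.

Suppose now that $\beta(t)\le e^{-j}$ for some $j\ge1$, and let $0\le\xi\le1/(em_j)$ with $t+\xi\le\ell$. For $i<j$, Taylor's formula with a remainder involving $\varphi^{(j)}$ gives
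$$|\varphi^{(i)}(t+\xi)|\le\sum_{l=0}^{j-i}e^{-j}e^{i+l}M_{i+l}\frac{\xi^l}{l!}\le e^{-j}e^iM_i\exp(e\xi m_j)\le e^{-(j-1)}e^iM_i .$$
For $i\ge j$, the last bound is immediate. Hence $\beta(t+\xi)\le e^{-(j-1)}$. Applying this successively for $j=N-1,\dots,K+1$, we obtain $|\varphi(\ell)|\le\beta(\ell)\le e^{-K}$. ■

## References

[1] Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. Journal of Statistical Planning and Inference, 83, 91–100.

[2] Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. Mathematica Scandinavica, 1, 137–152.

[3] Bobbia, B., Dombry, C. and Varron, D. (2020). Extreme quantile regression in a proportional tail framework. arXiv:2002.01740.

[4] Bucher, C. (2009). Asymptotic sampling for high-dimensional reliability analysis. Probabilistic Engineering Mechanics, 24, 504–510.

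[5] Cox, D.R. (1972). Regression models and life-tables. Journal of the Royal Statistical Society, series B, 34, 187–220.

[6] Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression. Bernoulli, 19, 2557–2589.

[7] Daouia, A., Gardes, L., Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves. Test, 20, 311–333.

[8] Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. The Annals of Statistics, 51, 2040–2066.

[9] Davies, P.L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. The Annals of Statistics, 29, 1–65.

[10] Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. Journal of Algebraic Geometry, 1, 361–409.

[11] Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. Foundations of Computational Mathematics, 19, 297–331.

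[12] de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. Extremes, 19, 661–686.

[13] Donoho, D.L. (1994). Statistical estimation and optimal recovery. The Annals of Statistics, 22, 238–270.

[14] Engelke, S., Gnecco, N. and Sabourin, A. (2026). Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.

[15] Escobar, L.A. and Meeker, W.Q. (2006). A review of accelerated test models. Statistical Science, 21, 552–577.

[16] Girard, S. and Louhichi, S. (2015). On the strong consistency of the kernel estimator of extreme conditional quantiles. In Functional Statistics and Applications, Springer.

[17] Gnecco, N., Terefe, E.M. and Engelke, S. (2024). Extremal random forests. Journal of the American Statistical Association, 119, 3059–3072.

[18] Hörmander, L. (1990). The Analysis of Linear Partial Differential Operators I, second edition. Springer.

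[19] Nazarov, F., Sodin, M. and Volberg, A. (2004). Lower bounds for quasianalytic functions, I. How to control smooth functions. Mathematica Scandinavica, 95, 59–79.

[20] Nemirovski, A.S. (1985). Nonparametric estimation of smooth regression functions. Soviet Journal of Computer and Systems Sciences, 23, 1–11.

[21] Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. Mathematische Zeitschrift, 195, 197–204.

[22] Trefethen, L.N. (2020). Quantifying the ill-conditioning of analytic continuation. BIT Numerical Mathematics, 60, 901–915.
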